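# Cascading Reinforcement Learning without Burn-in

Claude

*Autonomous unpublished manuscript*

## Abstract

In cascading reinforcement learning (RL), an agent shows an ordered list of at most $m$ out of $N$ items, the user clicks the first attractive one, and the click determines the reward and the law of the next state. For $S$ states and $K$ episodes of length $H$, Du, Srikant and Chen (2024) proved a regret bound of $\tilde O(H\sqrt{HSNK})$. This exceeds the lower bound by $\sqrt H$, and it omits an additive term that is quadratic in $S$. We give a polynomial-time algorithm, $\mathtt{ClockVI}$, with regret $\tilde O(\min\{HK,H\sqrt{SNK}\})$ for every $K$ and $m$, with no additive term. This is the minimax rate up to logarithmic factors. The algorithm tracks the remaining time with a randomized clock whose resolution adapts to the data. The analysis chains over the decreasing sequence of optimistic value functions. We also identify an $\varepsilon$-optimal policy in $\tilde O(H^2SN/\varepsilon^2)$ episodes for every $\varepsilon\in(0,H]$.

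## 1 Introduction

Cascading bandits (Kveton et al., 2015; Combes et al., 2015) describe a user who scans a list and stops at the first attractive item. Du et al. (2024) added a user state that changes with each click, so that a good list must account for future rewards. They showed that the best list can be computed efficiently, and their main theorem bounds the regret of an optimistic algorithm by $\tilde O(H\sqrt{HSNK})$.

That theorem leaves two gaps. First, the lower bound is $\Omega(H\sqrt{SNK})$, and Du et al. ask whether an efficient algorithm can attain it. Second, their proof contains an additive term $\tilde O(\sqrt m\,H^{5/2}S^2N)$, so the stated rate takes over only after about $mH^2S^3N$ episodes. A better leading term would not remove this burn-in. Even for classic episodic Markov decision processes (MDPs), the bound of Zhang et al. (2021) has an additive $HS^2N$.

The term in $S^2$ arises because the optimistic value function depends on the samples used to evaluate it. The usual remedy pays for a union bound over all value functions at every state-item pair. We pay once for all pairs, using the fact that the value functions only decrease and so have limited total change. This alone would still cost $H$ for each combination of a state and a remaining time. We therefore store values at only a few remaining times, and round the agent's clock to those times at random.

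Our contributions are the following.

- We design a planner, $\mathtt{ClockPlan}$, that works with a randomized clock and never enumerates lists.
- For regret minimization, $\mathtt{ClockVI}$ attains $\tilde O(\min\{HK,H\sqrt{SNK}\})$, which matches the lower bound at every $K$. This closes both gaps. Its policies keep the clock as internal memory.
- With the rounding switched off, $\mathtt{ClockVI}$ plays deterministic Markov policies and attains $\tilde O(\sqrt{Hv^*SNK}+HSN+H^2S)$, where $v^*\le H$ is the optimal value. This is also optimal at every $K$ when $N\ge H$.
- For best policy identification, $\tilde O(H^2SN/\varepsilon^2)$ episodes suffice for all $\varepsilon\le H$. Du et al. obtain $\tilde O(H^3SN/\varepsilon^2)$ when $\varepsilon<H/S^2$.

## 2 Related Work

**Cascading bandits and cascading RL.** Vial et al. (2022) showed that variance-aware confidence intervals give near-minimax regret in cascading bandits. Our attraction intervals follow that principle. The closest work is Du et al. (2024), whose model and oracle $\mathtt{BestPerm}$ we use.

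**Provably efficient RL.** For classic MDPs with $N$ actions and step-independent transitions, Azar et al. (2017) obtained the optimal leading term. Zhang et al. (2021) proved $\tilde O(H\sqrt{SNK}+HS^2N)$, and we use their monotone bonus.

For step-dependent transitions, the rate is $\sqrt{H^3SNK}$. Zhang et al. (2024) attained it without burn-in, and Zamir et al. (2026) removed its logarithmic factors for large $K$. We take disjoint doubling batches and a joint union bound over pairs from Zhang et al. (2024). Their argument uses independent samples at different steps, whereas our rate requires sharing samples between steps.

When the total reward of an episode is at most one, Zhou et al. (2026) proved $\tilde O(\sqrt{SNK}+S^8N^3)$ with no dependence on $H$. We do not treat that normalization.

**Other tools.** Reading interpolation as a random move is classical in stochastic control (Kushner and Dupuis, 2001). Refining a partition according to visits appears in Sinclair et al. (2019). We also use quadratic sup- and inf-convolutions (Lasry and Lions, 1986), the quasimartingale norm (Rao, 1969), and dyadic chaining.

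## 3 Problem Formulation

There are $S$ states, $N$ regular items, and a virtual item $a_\bot$ that stands for no click. A list $A\in\mathcal A$ consists of between one and $m$ distinct regular items followed by $a_\bot$. Each pair $(s,a)$ has an unknown attraction probability $q(s,a)$, an unknown transition law $p_{s,a}$, and a known reward $r(s,a)\in[0,1]$. Here $q(s,a_\bot)=1$ and $r(s,a_\bot)=0$.

For attractions $u$ with $u(a_\bot)=1$ and weights $W$, define
$$
\mu_{A,u}(A(i))=u(A(i))\prod_{j<i}\bigl(1-u(A(j))\bigr),\qquad f(A,u,W)=\sum_{a\in A}\mu_{A,u}(a)W(a).
$$
When $A$ is shown in state $s$, its items are examined in order and attract independently. The first attractive item $a$ is clicked, so $a\sim\mu_{A,q(s,\cdot)}$. The agent observes $a$, receives $r(s,a)$, and moves to $s'\sim p_{s,a}$.

Each episode starts at $s_1$ and has $H$ steps. Let $J_t(s)$ be the optimal value with $t$ steps left:
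$$
J_0=0,\qquad J_t(s)=\max_{A\in\mathcal A}f\bigl(A,\,q(s,\cdot),\,r(s,\cdot)+p_{s,\cdot}J_{t-1}\bigr).
$$
Here $pg$ denotes the mean of $g$ under $p$, and $\sigma_p(g)$ will denote its standard deviation. By induction, $0\le J_{t+1}-J_t\le1$. With $v^*=J_H(s_1)$, the regret is
$$
\mathcal R(K)=\sum_{k=1}^K\bigl(v^*-V_1^{\pi^k}(s_1)\bigr),
$$
where $V_1^{\pi^k}(s_1)$ is the expected return of the policy used in episode $k$.

Du et al. use deterministic Markov policies. We also allow randomization and memory within an episode. This does not change $v^*$, and our lower bound covers such policies.

## 4 An Efficient Planner for Cascading RL

Fix a confidence level $\delta\in(0,1)$ and a power of two $\rho\in[1,H]$. We use the following parameters:

- $L=C_0\log(2SNHK/\delta)$ for a large absolute constant $C_0$, and $\Gamma=L^{11}$.
- $B$ is the least multiple of $\rho$ with $B\ge H$, so $B<2H$.
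- $\xi$ is the largest number $2^{-j}$, $j\in\mathbb Z$, with $\xi\le1/(KH)$.

### 4.1 A Randomized Clock

A *point* is a pair $x=(s,\tau)$ of a state and a clock value $\tau\in\{0,\dots,B\}$. Let $w(x)$ be the largest power of two dividing both $\tau$ and $\rho$. If $w(x)<\rho$, we call $x$ *flippable*. A *flip* at $x$ moves the clock to $\tau+w(x)$ or $\tau-w(x)$ with equal probability. It uses no step of the environment, and it strictly increases $w$. Write $\operatorname{Av}g(x)$ for the mean of $g$ after a flip at $x$.

The clock axis of each state is divided into *cells*. The initial cells are $\{s\}\times[j\rho,(j+1)\rho]$, and a *split* replaces a cell by its two halves. Endpoints of current cells are *open*, and all other points are *closed*. Repeated flips from a closed point stay in its cell until they reach an endpoint.

The planner stores a value $V(x)$ at each open point. On a cell $\{s\}\times[\tau_0,\tau_1]$ it extends these values by
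$$
V(s,\tau)=\frac{\tau_1-\tau}{\tau_1-\tau_0}V(s,\tau_0)+\frac{\tau-\tau_0}{\tau_1-\tau_0}V(s,\tau_1)+\frac{(\tau-\tau_0)(\tau_1-\tau)}{\rho}.\tag{1}
$$
The last term is a bonus for the variance of the rounding. Equivalently, $V+\tau^2/\rho$ is affine on each cell. A midpoint keeps its value when it opens, so a split leaves $V$ unchanged. At closed points,
$$
V(x)=\operatorname{Av}V(x)+w(x)^2/\rho.\tag{2}
$$

### 4.2 Optimistic Item Lists

Each pair $(s,a)$ has a *transition stream* of next states recorded after clicks on $a$ in $s$. If $a$ is regular, the pair also has an *attraction stream* of outcomes recorded when $a$ is examined in $s$. Streams are cut into consecutive *batches* of sizes $1,2,4,\dots$. Estimates use only the *current batch*, the last one completed before the episode. Until one is completed, the current batch is a dummy with one fixed entry.

For an attraction batch of size $n$ and mean $\hat q$, let $[\underline q,\bar q]$ be the interval of $u\in[0,1]$ satisfying
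$$
\mathsf h^2(u,\hat q):=(\sqrt u-\sqrt{\hat q})^2+(\sqrt{1-u}-\sqrt{1-\hat q})^2\le L/n .
$$
For a transition batch of size $n$ and empirical law $\hat p$, let
$$
\operatorname{UCB}(g)=\hat pg+\max\bigl\{3\sigma_{\hat p}(g)\sqrt{L/n},\ 9BL/n\bigr\}.
$$

We use the following result of Du et al. (2024, Algorithm 1 and Lemma 2). Given $u$ and $W$, the oracle $\mathtt{BestPerm}$ maximizes $f(A,u,W)$ over $\mathcal A$ in time $O(Nm+N\log N)$. If some item has weight above $W(a_\bot)$, the regular items of its output all have such weights and appear in decreasing order of weight. Otherwise its output has one regular item.

At an open point $x=(s,\tau)$ with $\tau\ge1$, set
$$
W(a)=r(s,a)+\min\bigl\{B,\ \operatorname{UCB}_{s,a}(V(\cdot,\tau-1))\bigr\}.
$$
On regular items, take $u=\bar q(s,\cdot)$ if some weight exceeds $W(a_\bot)$, and $u=\underline q(s,\cdot)$ otherwise. Let $A$ be the output of $\mathtt{BestPerm}$, and put $\operatorname{Show}V(x)=f(A,u,W)$.

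### 4.3 Planner $\mathtt{ClockPlan}$

At an open point the agent may show a list, or it may flip at a price:
$$
\mathcal TV(x)=\max\bigl\{\operatorname{Show}V(x),\ \operatorname{Av}V(x)-w(x)^2/\rho\bigr\}.
$$
The second option is omitted if $x$ is not flippable. Let $\lceil y\rceil_\xi$ denote $y$ rounded up to a multiple of $\xi$.

> **Algorithm 1: $\mathtt{ClockPlan}$.** While some open $x=(s,\tau)$ with $\tau\ge1$ has $\lceil\mathcal TV(x)\rceil_\xi<V(x)$, set $V(x)\leftarrow\lceil\mathcal TV(x)\rceil_\xi$ and recompute the closed entries by (1).

The table starts with $V(s,\tau)=\tau$ at open points and is carried over between calls.

**Lemma 1 (Properties of $\mathtt{ClockPlan}$).** The following hold at all times.

1. Entries of $V$ never increase, are multiples of $\xi/\rho$, and satisfy $0\le V(s,\tau)\le\min\{2\tau,B\}$. Each point is updated at most $B/\xi+1$ times.
2. At every flippable point, $V(x)\ge\operatorname{Av}V(x)-w(x)^2/\rho$.
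3. If $\underline q\le q\le\bar q$, then $\operatorname{Show}V(x)\ge\max_A f(A,q(s,\cdot),W)$.

**Remark.** By part 1 there are $O(SH^3K)$ updates in total, so the running time is polynomial in $S,N,H,K$. Part 2 is the reason for offering flips at open points. It lets us evaluate a later, finer table along the coarser clock of an earlier episode.

## 5 Regret Minimization for Cascading RL

### 5.1 Algorithm $\mathtt{ClockVI}$

> **Algorithm 2: $\mathtt{ClockVI}$.** Every cell has a counter that starts at zero. For $k=1,\dots,K$:
>
> 1. Run $\mathtt{ClockPlan}$ and call the resulting table $V_k$.
> 2. Start at $x=(s_1,H)$. Until $H$ lists have been shown, apply the first rule that fits:
>    - If $\tau=0$, show a fixed list and keep $\tau=0$.
>    - If $x$ is closed, flip (a *forced* flip).
>    - If $\mathcal TV_k(x)>\operatorname{Show}V_k(x)$, flip (a *voluntary* flip).
>    - Show the list that defines $\operatorname{Show}V_k(x)$, and move to $(s',\tau-1)$.
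> 3. The *walk* consists of the moves up to the first time that $\tau=0$, or $H$ lists have been shown, or an observation completes a batch. Append the observations of the walk to the streams.
> 4. For each cell of length at least two, with midpoint $x$, let $Y_k(x)$ be $w(x)/(4H)$ times the number of flips at $x$ in the walk. Add $\min\{1,Y_k(x)\}$ to the counter. Split the cell if its counter has reached $\Gamma$.

If $\rho=1$ there are no flips, the clock equals the true remaining time, and each policy is deterministic and Markov.

### 5.2 Theoretical Guarantee of Algorithm $\mathtt{ClockVI}$

The main difficulty is the error $(\hat p-p)V_k$, in which $V_k$ depends on $\hat p$. We write $V_k$ as a fixed comparator plus polylogarithmically many bounded pieces, built from differences of later tables. Three facts then control the error.

- Each $V_k-V_j$ with $j\ge k$ is nearly a submartingale along walk $k$. So a piece with range $c$ has total variance of order $c$ times the cumulative error.
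- Since the tables decrease, the pieces have a short joint description. Its length is paid once across all batches.
- A cell is split only after many flips. So the description length added by splits is a small multiple of the cumulative error.

**Theorem 1 (Regret Upper Bound).** There is an absolute constant $C$ such that, with probability at least $1-\delta$,
$$
\mathcal R(K)\le C\Bigl(\sqrt{L^3Hv^*SNK}+L^{10}HSN+(\rho-1)K+\frac{L^{12}H^2S}{\rho}\Bigr).\tag{3}
$$
In particular, let $\rho$ be the largest power of two not exceeding $\max\{1,H\min\{1,\sqrt{S/K}\}\}$. Then for all $S,N,m,H,K$, with probability at least $1-\delta$,
$$
\mathcal R(K)=O\bigl(\min\{HK,\ L^{12}H\sqrt{SNK}\}\bigr).
$$

Taking $\rho=1$ in (3) gives the bound for deterministic Markov policies stated in the introduction.

**Lower bound and optimality.** The standard construction (Auer et al., 2002; Osband and Van Roy, 2016) applies at every $K$. We include its proof for completeness.

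**Proposition 1.** Let $S\ge4$, $N\ge2$ and $H\ge3$. For all $m$ and $K$, every algorithm has expected regret $\Omega(\min\{HK,H\sqrt{SNK}\})$ on some instance.

Thus the minimax regret of cascading RL is $\tilde\Theta(\min\{HK,H\sqrt{SNK}\})$.

## 6 Best Policy Identification for Cascading RL

We use a standard reduction with confidence boosting, as in Zamir et al. (2026). Choose $K=\tilde O(H^2SN/\varepsilon^2)$ so that Theorem 1, with failure probability $1/4$, gives regret at most $K\varepsilon/8$. Run $\mathtt{ClockVI}$ independently $R=\lceil\log_2(2/\delta)\rceil$ times, and draw one policy uniformly from each run. Play each drawn policy for $\lceil8H^2\varepsilon^{-2}\log(4R/\delta)\rceil$ episodes, and return the one with the largest mean return.

**Theorem 2.** For every $\varepsilon\in(0,H]$, this procedure returns a policy with value at least $v^*-\varepsilon$ with probability at least $1-\delta$. It uses $\tilde O(H^2SN/\varepsilon^2)$ episodes, where $\tilde O$ hides logarithmic factors in $S,N,H,1/\varepsilon$ and $1/\delta$.

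Classic MDPs are the case $q\equiv1$, so this matches the $\tilde\Omega(H^2SN/\varepsilon^2)$ lower bound of Dann and Brunskill (2015) up to logarithmic factors.

## 7 Conclusion

Cascading RL admits a polynomial-time algorithm that is minimax optimal up to logarithmic factors at every number of episodes. We have not optimized those factors, and they are large. It remains open whether deterministic Markov policies can avoid the term $H^2S$ when $N<H$.

# Appendix

Put $\kappa=\rho-1$. The symbol $\lesssim$ hides an absolute constant that does not depend on $C_0$. We take $C_0$ large enough that the logarithmic counts below are at most $L$ and the polynomial counts are at most $e^L$. In particular, a walk has at most $H(1+\log_2\rho)\le HL$ moves.

## A Proofs for Planner $\mathtt{ClockPlan}$

*Proof of Lemma 1.* **Part 1.** Initially,
$$
V(s,\tau)=\tau+(\tau-\tau_0)(\tau_1-\tau)/\rho\le\min\{2\tau,B\}.
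$$
An update lowers an open entry to a nonnegative multiple of $\xi$, which bounds the number of updates. By (1), closed entries cannot increase and stay nonnegative.

We claim that $V(x)$ is a multiple of $\xi w(x)/\rho$. This holds for initial and updated open entries, and splits preserve it. For closed entries it follows from (2) by downward induction on $w(x)$. Indeed, both outcomes of a flip have $w\ge2w(x)$, and $1/\rho$ is a multiple of $\xi$.

**Part 2.** At closed points use (2). At an open point the inequality holds when it opens and just after each of its updates. Between these times $V(x)$ is constant and $\operatorname{Av}V(x)$ cannot increase.

**Part 3.** Let $A$ be the output of $\mathtt{BestPerm}$ for $q(s,\cdot)$ and $W$. Suppose some weight exceeds $W(a_\bot)$. Then the weights are nonincreasing along $A$, including at $a_\bot$. The derivative of $f(A,u,W)$ in $u(A(i))$ is the probability of examining position $i$, times the difference between $W(A(i))$ and an average of later weights. It is nonnegative, so $f(A,\bar q,W)\ge f(A,q,W)$.

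Otherwise $A=(a,a_\bot)$ with $W(a)\le W(a_\bot)$, and $f(A,\underline q,W)\ge f(A,q,W)$. ∎

## B Proofs for Regret Minimization

### B.1 A Comparator

Extend $J$ by $J_t=t$ for $t<0$. For all integers $t$ we then have $|J_{t+1}-J_t|\le1$, and $J_t(s)\ge\mathbb E[r+J_{t-1}(s')]$ under every list. Define the deterministic function
$$
V^\circ(s,\tau)=\min_{d\in\mathbb Z}\bigl\{J_{\tau+d}(s)+d^2/\rho\bigr\}-2\kappa .
$$

**Lemma 2.** The function $V^\circ$ is 1-Lipschitz in $\tau$ and has the following properties.

1. $J_\tau(s)-3\kappa\le V^\circ(s,\tau)\le J_\tau(s)-2\kappa$.
2. $V^\circ(s,\tau)\ge\mathbb E[r+V^\circ(s',\tau-1)]$ under every list.
3. $V^\circ(x)\ge\operatorname{Av}V^\circ(x)-w(x)^2/\rho$ at flippable points.

*Proof.* A minimum of 1-Lipschitz functions is 1-Lipschitz. For part 1, take $d=0$ for the upper bound, and use $|d|-d^2/\rho\le\kappa$ for integers $d$ for the lower bound. Now let $d$ attain the minimum at $(s,\tau)$. For part 2, use the same $d$ at $(s',\tau-1)$. For part 3, use $d\mp w$ at $(s,\tau\pm w)$. ∎

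Let $\mathcal C=\{\xi,2\xi,4\xi,\dots\}\cap(0,4B]$, so $|\mathcal C|\le L$. Define the *slice* $[y]_c=(y-c)_+-(y-2c)_+\in[0,c]$. Then
$$
y=\min\{y,\xi\}+\sum_{c\in\mathcal C}[y]_c\qquad(0\le y\le4B).\tag{4}
$$

Call a function on $\{s\}\times[\tau_0,\tau_1]$ *simple* if it is zero or has the form $[g-V^\circ]_\Delta$, where

- $\Delta\in\mathcal C$,
- $g+\tau^2/\rho$ is affine, and
- the endpoint values of $g$ are multiples of $\xi/\rho$ in $[0,B]$.

An *atom* equals $[\phi-\phi']_c$ on some half-open $\{s\}\times[\tau_0,\tau_1)$, with $\phi,\phi'$ simple and $c\in\mathcal C$, and vanishes elsewhere. Atoms form a deterministic family of size at most $e^L$. Sums of atoms are only evaluated at clock values below $B$.

### B.2 Concentration

Draw all batches of size at most $KH$ independently in advance, and reveal their entries as the algorithm records them. There are at most $SNL$ batches, including the dummies.

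Consider a transition batch $\beta$ with size $n_\beta$, empirical law $\hat p$ and true law $p$. For $g$ with $\max g-\min g\le c$, let $z_\beta(g,c)$ be the least $y\ge1$ such that
$$
|(\hat p-p)g|\le\sigma_p(g)\sqrt{\frac{2y}{n_\beta}}+\frac{cy}{n_\beta},\qquad|\sigma_{\hat p}(g)-\sigma_p(g)|\le2c\sqrt{\frac y{n_\beta}}.\tag{5}
$$
If $n_\beta=1$, then $z_\beta=1$. Define the seminorm
$$
\operatorname{dev}_\beta(g)=|(\hat p-p)g|+3\sigma_{\hat p}(g)\sqrt{L/n_\beta}.
$$
By (5) and the AM–GM inequality, for every $\lambda\in(0,1]$,
$$
\operatorname{dev}_\beta(g)\lesssim\frac{\lambda\,\sigma_p^2(g)}c+\frac{c\,(z_\beta(g,c)+L)}{\lambda n_\beta}.\tag{6}
$$

**Lemma 3 (Concentration).** With probability at least $1-\delta/2$, all of the following hold.

1. The interval of every attraction batch contains the true attraction probability.
2. For all $\beta$ and $0\le t\le B$, we have $z_\beta(J_t,B)\le L$ and $z_\beta(V^\circ(\cdot,t),2B)\le L$.
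3. Let $c\in\mathcal C$, and let $\psi$ be a sum of $b\ge0$ atoms with values in $[0,c]$. For every set $\mathcal B$ of transition batches and all clock values $t_\beta<B$,
$$
\sum_{\beta\in\mathcal B}z_\beta(\psi(\cdot,t_\beta),c)\le10L(|\mathcal B|+b).
$$

*Proof.* Part 1 follows from $\mathsf h^2\le\mathrm{kl}$ and Chernoff's bound $\Pr[\mathrm{kl}(\hat q,q)>L/n]\le2e^{-L}$. It is trivial for dummies, since $\mathsf h^2\le2$.

For fixed $g$, Lemma 14 gives $\Pr[z_\beta>y]\le4e^{-y}$. A union bound proves part 2. Integrating the tail gives $\mathbb Ee^{z_\beta/2}\le5$.

For part 3, fix $|\mathcal B|=\nu\ge1$ and $b$. There are at most $e^{L(\nu+b+1)}$ choices of $c$, the atoms, and the pairs $(\beta,t_\beta)$. For each choice the summands are independent, so the inequality fails with probability at most $5^\nu e^{-5L(\nu+b)}$. The total failure probability is at most
$$
\sum_{\nu\ge1,\,b\ge0}e^{-2L(\nu+b)}\le e^{-L}.\qquad∎
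$$

### B.3 Visitation

Let $\mathbb E_k$ denote expectation over an *independent copy* of walk $k$. The copy uses the table, cells, estimates and stream lengths of episode $k$. Everything from the actual run, including later tables and batches, is held fixed. For a functional of the walk that is determined before the walk starts, $\mathbb E_k$ is the usual conditional expectation given the past.

**Lemma 4.** After any stopping time of a walk, the expected number of further flips of size $w$ is at most $2H/w$.

*Proof.* Let $\varphi(\tau)\in[0,w]$ be the distance from $\tau$ to $2w\mathbb Z$. A flip of size $w$ lowers $\varphi$ by $w$. A smaller flip stays in an interval on which $\varphi$ is affine, so it preserves the mean of $\varphi$. A larger flip has $\varphi=0$ before and after. Each of the at most $H$ shows raises $\varphi$ by at most one. Hence $w$ times the expected number is at most $w+H\le2H$. ∎

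Let $\mathcal K_\beta$ be the set of episodes in which the current batch of $\beta$'s stream is $\beta$ or an earlier one. Let $\mathcal K_x$ be the set of episodes in which $x$ is the midpoint of a current cell. Membership in either set is known when the episode starts.

**Lemma 5 (Visitation).** With probability at least $1-\delta/2$, all of the following hold.

1. For every batch $\beta$, $\sum_{k\in\mathcal K_\beta}\mathbb E_k[\text{number of entries added to its stream}]\le16Ln_\beta$.
2. $\sum_k\Pr_k[\text{the walk completes a batch}]\le4SNL$.
3. For every flippable $x$, $\sum_{k\in\mathcal K_x}\mathbb E_kY_k(x)\le3\Gamma$. If the cell with midpoint $x$ is split, this sum is at least $\Gamma/4$.

*Proof.* We apply Lemma 13 and a union bound. A walk stops when a batch is completed, so at most $4n_\beta$ entries are added over all of $\mathcal K_\beta$. This gives part 1. At most $SNL$ walks complete a batch, which gives part 2.

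For part 3, the square of a count is at most twice the sum, over its occurrences, of the count remaining at that occurrence. Lemma 4 therefore gives $\mathbb E_kY_k^2\le\mathbb E_kY_k$. Since $\min\{1,y\}\ge y-y^2/4$,
$$
\tfrac34\mathbb E_kY_k\le\mathbb E_k\min\{1,Y_k\}\le\mathbb E_kY_k .
$$
The counter never exceeds $\Gamma+1$ and is at least $\Gamma$ at a split. Both claims now follow from Lemma 13. ∎

**From now on, assume the events of Lemmas 3 and 5.** The rest of the upper bound is deterministic.

For a quantity $g$ depending on the episode, the point and the clicked item, write
$$
\langle g\rangle=\sum_{k=1}^K\mathbb E_k\sum_{\text{shows in the walk}}g .
$$
Let $n^p$ be the size of the current transition batch of the clicked pair, and let $n^q(s,a)$ be the size of a current attraction batch. Summing Lemma 5(1) over batches gives
$$
\Bigl\langle\frac1{n^p}\Bigr\rangle\le16SNL^2,\qquad\Bigl\langle\sum_{a\text{ regular, examined}}\frac1{n^q(s,a)}\Bigr\rangle\le16SNL^2.\tag{7}
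$$

Let $F=\sum_k\mathbb E_k\sum_{\text{forced flips}}w^2/\rho$, and define $F'$ in the same way for voluntary flips.

Consider a run of forced flips in a cell with midpoint $x$, starting at distance $d$ from the nearer endpoint. The clock is a martingale during the run, and the run ends at an endpoint. So the expected sum of $w^2$ is $d(2w(x)-d)\le2w(x)d$, and the run flips at $x$ with probability $d/w(x)$. By Lemma 5(3),
$$
F\le\frac{8H}\rho\sum_xw(x)\sum_{k\in\mathcal K_x}\mathbb E_kY_k(x)\le\frac{24\Gamma LH^2S}\rho.\tag{8}
$$
Here we used that the sum of $w(x)$ over flippable points is $\frac12SB\log_2\rho\le SHL$.

### B.4 Optimism

**Lemma 6 (Optimism).** At all times, for all points and all $0\le t\le B$,
$$
V(s,\tau)\ge J_t(s)-(\tau-t)^2/\rho-\kappa .
$$

*Proof.* First, $\operatorname{UCB}$ is monotone on the convex set of functions with $\max g-\min g\le B$. Where the first term of its maximum is active, we have $\sigma_{\hat p}(g)\ge3B\sqrt{L/n}$. The partial derivatives of that branch are then
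$$
\hat p(s')\Bigl(1+3\sqrt{L/n}\;\frac{g(s')-\hat pg}{\sigma_{\hat p}(g)}\Bigr)\ge0 .
$$
The other branch is clearly monotone.

Second, (5) and Lemma 3(2) give
$$
(p-\hat p)J_t\le\sqrt2\,\sigma_{\hat p}(J_t)\sqrt{L/n}+4BL/n.
$$
Since $\sqrt2/3+4/9<1$, it follows that $\operatorname{UCB}(J_t)\ge pJ_t$.

Now induct over updates. After adding $\tau^2/\rho$, both sides of the claim are affine on each cell, so it suffices to check open points. Initially the claim follows from $J_t\le t\le\tau+(\tau-t)^2/\rho+\kappa$. The case $t=0$ follows from $V\ge0$.

Consider an update at $(s,\tau)$ with $t\ge1$, and put $c=(\tau-t)^2/\rho+\kappa$. By induction, $V(\cdot,\tau-1)+c\ge J_{t-1}$. The map $\operatorname{UCB}$ is monotone and commutes with adding constants, and $J_{t-1}\le B$. Hence $W(a)\ge r(s,a)+p_{s,a}J_{t-1}-c$ for all $a$. Lemma 1(3) gives $\operatorname{Show}V(s,\tau)\ge J_t(s)-c$. ∎

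Set $V_j=V^\circ$ for $j>K$, and let $U_j=V_j-V^\circ$. For $k\le K$, Lemmas 1, 2 and 6 give
$$
V_k(s_1,H)\ge v^*-\kappa,\qquad\kappa\le U_k(s,\tau)\le\min\{2\tau+3\kappa,\ 4B\}.\tag{9}
$$
So $U_j$ is nonnegative and nonincreasing in $j$.

### B.5 Regret Decomposition

Let $\bar\ell$ be the least integer with $2^{\bar\ell}>K$, and put $k_\ell=2^\ell\lceil k/2^\ell\rceil$ for $0\le\ell\le\bar\ell$. Thus $k_0=k$ and $V_{k_{\bar\ell}}=V^\circ$.

Consider a show in episode $k$ at $x=(s,\tau)$ with click $a$. Write $g^-=g(\cdot,\tau-1)$, $p=p_{s,a}$ and $q=q(s,\cdot)$. Let $A,u,W$ be as in the definition of $\operatorname{Show}V_k(x)$. Define
$$
e^p=\frac{9BL}{n^p}+\max_{\ell,\beta}\operatorname{dev}_\beta(V_{k_\ell}^-),\qquad e^q=|f(A,u,W)-f(A,q,W)|,
$$
where $\beta$ ranges over the current transition batch of $(s,a)$ and all later ones. Note that
$$
|W(a)-r(s,a)-pV_k^-|\le\min\{B,e^p\}.\tag{10}
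$$
The *cumulative error* is
$$
\Lambda=K\kappa+BSNL+F+\langle e^p+e^q\rangle .
$$

Let $x'$ be the point that follows $x$ in walk $k$, and let $x_{\rm end}$ be the last point. Define the drift $\mathcal Dg(x)=\mathbb E[g(x')\mid x]-g(x)$ and the seminorm
$$
\|g\|_k=\mathbb E_k\Bigl[\sum_{\text{moves}}|\mathcal Dg(x)|+|g(x_{\rm end})|\Bigr].
$$
Lemma 12 lists its properties.

**Lemma 7.** We have $\mathcal R(K)\lesssim\Lambda$. Moreover, for every $\ell$,
$$
\sum_k\|U_{k_\ell}\|_k\lesssim\Lambda,\qquad\sum_k\bigl(\|V_k\|_k+\|V^\circ\|_k\bigr)\lesssim Kv^*+\Lambda .
$$

*Proof.* When the planner stops, $V_k\le\mathcal TV_k+\xi$ at open points with $\tau\ge1$. Together with (2) and (10), this gives
$$
-\mathcal DV_k(x)\le\xi+\begin{cases}\mathbb E[r+e^p+e^q\mid x]&\text{at a show},\\ w^2/\rho&\text{at a forced flip},\\-w^2/\rho&\text{at a voluntary flip}.\end{cases}\tag{11}
$$

**Regret.** Let $Z=\sum_k\mathbb E_k\tau_{\rm end}$. Sum (11) along the walks. Using (9), $V_k\le2\tau$, and $\langle r\rangle\le\sum_kV_1^{\pi^k}(s_1)$, we get
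$$
\mathcal R(K)+F'\le K\kappa+\langle e^p+e^q\rangle+F+2Z+L.\tag{12}
$$
Let $M$ be the sum of the signed flips of a walk. Unless the walk completes a batch, $\tau_{\rm end}$ equals $0$ or $M$. We have $\mathbb E_kM^2=\mathbb E_k\sum_{\rm flips}w^2$. Also $|M|\le M^2/(4\rho)+2\kappa$, because $\rho\le2\kappa$ when $\rho\ge2$ and $M=0$ when $\rho=1$. By Lemma 5(2),
$$
Z\le(F+F')/4+2K\kappa+4BSNL .
$$
Substituting this into (12) and using $\mathcal R(K)\ge0$ shows that $\mathcal R(K)$, $F'$ and $Z$ are all $\lesssim\Lambda$.

**Differences of tables.** Let $j=k_\ell$ and $D=V_k-V_j\ge0$. At a flip, (11) with Lemma 1(2) or Lemma 2(3) gives $\mathcal DD\ge-2w^2/\rho-\xi$. At a show we claim that
$$
\mathcal DD(x)\ge-\mathbb E[2e^p+e^q\mid x]-\xi.\tag{13}
$$
If $D(x)=0$, then $\mathcal DD(x)\ge0$. If $j>K$, use (11) and Lemma 2(2).

In the remaining case, the open point $x$ was updated in some episode in $(k,j]$. Consider the last such update. It used a table that was at least $V_j$, and for each item $a$ a batch $\hat p_a$ no earlier than the current one of episode $k$. Its weights were therefore at least $r(s,a)+\hat p_aV_j^-$. Applying Lemma 1(3) to the list $A$ of episode $k$,
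$$
V_j(x)\ge\sum_a\mu_{A,q}(a)\bigl(r(s,a)+\hat p_aV_j^-\bigr)\ge\mathbb E[r+V_j(x')-e^p\mid x].
$$
With (11), this proves (13).

Finally, $D(x_{\rm end})\le U_k(x_{\rm end})\le2\tau_{\rm end}+3\kappa$. Lemma 12(1) now gives $\sum_k\|V_k-V_{k_\ell}\|_k\lesssim\Lambda$ for every $\ell$. The first seminorm bound follows from
$$
U_{k_\ell}=(V_k-V_{k_{\bar\ell}})-(V_k-V_{k_\ell}).
$$
Lemma 12(1), (11) and $\langle r\rangle\le Kv^*$ give the bound for $V_k$. The bound for $V^\circ=V_k-U_k$ follows. ∎

### B.6 Second Order Term

Give each initial cell the weight $\omega=4B$. When a cell is split at the end of episode $k$, give each half the weight $\omega=\max U_k$, with the maximum taken over the split cell. Thus $U_j\le\omega(I)$ on a cell $I$ in every episode $j$ after its creation. Let $\Phi$ be the total weight of all cells ever created.

**Lemma 8 (Weight of the Cells).** $\Phi\lesssim H^2S/\rho+L^2\Lambda/\Gamma$.

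*Proof.* The initial cells contribute $4SB^2/\rho$. If $\rho=1$ there are no others, so let $\rho\ge2$.

Suppose a cell with midpoint $x$ is split after episode $k(x)$, and write $U=U_{k(x)}$. On this cell, $V_{k(x)}-V^\circ(x)$ is concave in $\tau$. By Lemma 2 it differs from $U$ by at most $w(x)\le\kappa$, so it is nonnegative by (9). A nonnegative concave function on an interval is at most twice its midpoint value. Each half therefore has weight at most $2U(x)+\kappa\le3U(x)$.

By monotonicity of $U_k$ and Lemma 5(3),
$$
\sum_xU_{k(x)}(x)\le\frac4\Gamma\sum_x\sum_{k\in\mathcal K_x}U_k(x)\,\mathbb E_kY_k(x)\le\frac1{\Gamma H}\sum_k\mathbb E_k\sum_{\rm flips}w(x)U_k(x).
$$
Since $1\le U_k\le4B$, we have $U_k\le2\sum_{c\in\mathcal C}c\,\mathbb I\{U_k\ge c\}$. By Lemma 12(4), the walk reaches $\{U_k\ge c\}$ with probability at most $\|U_k\|_k/c$. From then on, the expected total size of its flips is at most $2HL$, by Lemma 4. Hence
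$$
\mathbb E_k\sum_{\rm flips}w(x)U_k(x)\le4HL^2\|U_k\|_k .
$$
Lemma 7 completes the proof. ∎

For $\ell<\bar\ell$ and $\Delta,c\in\mathcal C$, define the *piece*
$$
\psi_k^{\ell,\Delta,c}=\Bigl[\,[U_{k_\ell}]_\Delta-[U_{k_{\ell+1}}]_\Delta\,\Bigr]_c .
$$
It depends on $k$ only through $k_\ell$. Applying (4) twice and telescoping in $\ell$ gives, for each $\ell_0$,
$$
V_{k_{\ell_0}}=V^\circ+\sum_{\ell\ge\ell_0}\sum_{\Delta,c}\psi_k^{\ell,\Delta,c}+\zeta,\qquad0\le\zeta\le(1+L^2)\xi.\tag{14}
$$

**Lemma 9 (Joint Description of the Pieces).** Fix $\ell,\Delta,c$. Each $\psi_k^{\ell,\Delta,c}$ is a sum of atoms. The number of atoms, summed over the distinct values of $k_\ell$, is at most $5\Phi/c$.

*Proof.* Write $i=k_\ell$ and $j=k_{\ell+1}$. The piece is zero unless $c<\Delta$, $i\le K$ and $j=i+2^\ell$. The remaining blocks of episodes $[i,j)$ are disjoint. Call a cell *heavy* if $\omega>\Delta$. There are at most $\Phi/\Delta$ heavy cells, and $[U]_\Delta$ vanishes on any other cell after its creation.

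At most one block has $j>K$. There $U_j=0$, and one atom for each heavy cell of episode $i$ suffices. This costs at most $\Phi/\Delta$ atoms.

For a block with $j\le K$, consider each cell $I$ of episode $i$.

*Case (i): $I$ is still a cell in episode $j$.* Both slices are simple on $I$ by Lemma 1(1), so one atom suffices. It is needed only if $V_i-V_j>c$ somewhere on $I$. This difference is affine, so it then exceeds $c$ at an endpoint. While $I$ is a cell, its two endpoint values decrease by at most $2\omega(I)$ in total. Over all cells and blocks, this case costs at most $2\Phi/c$ atoms.

*Case (ii): $I$ is split during the block.* If $I$ is not heavy, the piece vanishes on it. Otherwise replace $I$ by its halves, and continue replacing every heavy cell that is split before episode $j$. On each resulting cell, $[U_i]_\Delta$ is simple. So is $[U_j]_\Delta$, because the cell is either current in episode $j$ or not heavy. One atom per resulting cell therefore suffices. Their number is at most twice the number of replaced cells, and a cell is replaced in at most one block. This case costs at most $2\Phi/\Delta$ atoms.

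Adding the three counts and using $c<\Delta$ proves the lemma. ∎

**Lemma 10 (Transition Error).** For all $\eta,\lambda\in(0,1]$,
$$
\langle e^p\rangle\lesssim\eta(Kv^*+\Lambda)+\frac{BSNL^3}\eta+\lambda L^3\Lambda+\frac{L^5}\lambda(BSNL+\Phi).
$$

*Proof.* By (7), the term $9BL/n^p$ contributes $O(BSNL^3)$. Split $\operatorname{dev}_\beta$ along (14). The remainder $\zeta$ contributes $O(L^3\xi)$ per show, hence $O(L^3)$ in total.

By the law of total variance, $\mathbb E[\sigma_p^2(g^-)\mid x]\le\operatorname{Var}(g(x')\mid x)$ at a show. So Lemma 12(3) gives
$$
\langle\sigma_p^2(g_k^-)\rangle\le2c\sum_k\|g_k\|_k\qquad\text{whenever }|g_k|\le c.\tag{15}
$$

For $V^\circ$, apply (6) with range $2B$ and parameter $\eta$. We have $|V^\circ|\le3B$, and later batches have size at least $n^p$. By Lemma 3(2), (7), (15) and Lemma 7, its contribution is
$$
\lesssim\eta(Kv^*+\Lambda)+BSNL^3/\eta .
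$$

Now fix $(\ell,\Delta,c)$, write $\psi_k$ for the piece, and apply (6) with parameter $\lambda$. Two applications of Lemma 12(2) give
$$
\|\psi_k\|_k\le16\bigl(\|U_{k_\ell}\|_k+\|U_{k_{\ell+1}}\|_k\bigr).
$$
By (15) and Lemma 7, the variance term of (6) contributes $O(\lambda\Lambda)$.

For the other term, let $z_\beta^*=\max_{k\le K,\,t<B}z_\beta(\psi_k(\cdot,t),c)$. Group the batches by the value of $k_\ell$ at a maximizer, and apply Lemma 3(3) to each group. By Lemma 9,
$$
\sum_\beta z_\beta^*\le10L\,(SNL+5\Phi/c).
$$
A batch $\beta$ enters $e^p$ only in episodes of $\mathcal K_\beta$, and only when its own pair is clicked. Lemma 5(1) therefore gives
$$
\Bigl\langle\max_\beta\frac{c\,(z_\beta^*+L)}{\lambda n_\beta}\Bigr\rangle\le\frac{16Lc}\lambda\sum_\beta(z_\beta^*+L)\lesssim\frac{L^2}\lambda(BSNL+\Phi).
$$
Summing over the at most $L^3$ triples $(\ell,\Delta,c)$ proves the lemma. ∎

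**Lemma 11 (Attraction Error).** For all $\eta\in(0,1]$,
$$
\langle e^q\rangle\lesssim\eta(Kv^*+\Lambda)+BSNL^3/\eta .
$$

*Proof.* Fix a show. Let $\mu=\mu_{A,q}$, $d=\sqrt{\mu_{A,u}}-\sqrt\mu$ and $h^2=\sum_ad(a)^2$. Then $\mu_{A,u}-\mu=2\sqrt\mu\,d+d^2$. Center $W$ at its $\mu$-mean and use $0\le W\le2B$. By Cauchy–Schwarz,
$$
e^q\le2h\,\sigma_\mu(W)+2Bh^2\le\frac{\eta\,\sigma_\mu^2(W)}B+\frac{3Bh^2}\eta .
$$
By (10),
$$
\sigma_\mu^2(W)\le3\mathbb E[r\mid x]+3\operatorname{Var}(V_k(x')\mid x)+3B\,\mathbb E[e^p\mid x].
$$
So Lemmas 12(3) and 7 give $\langle\sigma_\mu^2(W)\rangle\lesssim B(Kv^*+\Lambda)$.

Let $h_i^2$ be the analogue of $h^2$ for the part of $A$ starting at position $i$. Let $u_i,q_i$ be the attractions at that position. Expanding the squares gives
$$
h_i^2=\mathsf h^2(u_i,q_i)+\sqrt{(1-u_i)(1-q_i)}\;h_{i+1}^2,\qquad h_{|A|}^2=0 .
$$
Either $u\ge q$ or $A$ has one regular item. In both cases the last term is at most $(1-q_i)h_{i+1}^2$. Since $\mathsf h$ is a metric, $\mathsf h^2(u_i,q_i)\le4L/n^q(s,A(i))$. Thus
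$$
h^2\le\sum_{i<|A|}\Pr[A(i)\text{ is examined}]\,\frac{4L}{n^q(s,A(i))},
$$
and (7) gives $\langle h^2\rangle\lesssim SNL^3$. ∎

### B.7 Proof of Theorem 1

The events of Lemmas 3 and 5 hold together with probability at least $1-\delta$. Insert (8) and Lemmas 8, 10 and 11 into the definition of $\Lambda$, and use $B<2H$:
$$
\Lambda\lesssim K\kappa+\eta Kv^*+\Bigl(\frac{L^3}\eta+\frac{L^6}\lambda\Bigr)HSN+\Bigl(\Gamma L+\frac{L^5}\lambda\Bigr)\frac{H^2S}\rho+\Bigl(\eta+\lambda L^3+\frac{L^7}{\lambda\Gamma}\Bigr)\Lambda .
$$
Choose
$$
\lambda=L^{-7/2},\qquad\eta=\min\Bigl\{L^{-1/2},\ \sqrt{L^3HSN/(Kv^*)}\Bigr\},
$$
with $\eta=L^{-1/2}$ if $v^*=0$. Since $\Gamma=L^{11}$, the last bracket is at most $3L^{-1/2}$. For large $C_0$ its term can be absorbed into the left side. As $\mathcal R(K)\lesssim\Lambda$, this proves (3).

Now take the stated $\rho$. The regret is always at most $HK$, and $HK\le H\sqrt{SNK}$ if $K\le SN$. If $K>SN$, then
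$$
HSN\le H\sqrt{SNK},\qquad(\rho-1)K\le H\sqrt{SK},\qquad H^2S/\rho\le2H\sqrt{SK}.
$$
Together with $v^*\le H$, these give the second bound. ∎

### B.8 Proof of Proposition 1

Take $q\equiv1$, so that the first item is always clicked. From $s_1$ the process moves uniformly to one of $S'=S-3$ middle states. It then moves to one of two absorbing states, one good and one bad. Regular items pay $1$ in the good state and $0$ elsewhere.

Each middle state $s$ has an independent, uniformly chosen item $a_s$. That item leads to the good state with probability $\frac12+\gamma$, and the others with probability $\frac12$, where
$$
\gamma=\tfrac18\min\{1,\sqrt{S'N/K}\}.
$$
Let $\pi^k(a\mid s)$ be the probability that policy $k$ puts $a$ first, given that it reaches $s$. The regret of episode $k$ is $(H-2)\gamma$ times the average of $1-\pi^k(a_s\mid s)$ over the middle states.

Fix $s$ and the chosen items of the other states. Let $P_a$ be the law of the run when $a_s=a$, and $P_0$ its law when $s$ has no favored item. If $n(s,a)$ counts the clicks on $a$ in $s$, the chain rule gives
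$$
\mathrm{KL}(P_0\|P_a)\le4\gamma^2\,\mathbb E_0n(s,a),\qquad\sum_a\mathbb E_0n(s,a)=K/S' .
$$
By the inequalities of Pinsker and Jensen,
$$
\frac1N\sum_a\mathbb E_a\pi^k(a\mid s)\le\frac1N+\gamma\sqrt{\frac{2K}{S'N}}\le\frac34 .
$$
The expected regret, averaged over instances, is therefore at least $K(H-2)\gamma/4$. ∎

## C Proof for Best Policy Identification

*Proof of Theorem 2.* A run has regret at most $K\varepsilon/8$ with probability at least $3/4$. In that case at least $3/4$ of its policies are $\varepsilon/2$-optimal. So each drawn policy is $\varepsilon/2$-optimal with probability at least $1/2$, and at least one of them is with probability at least $1-\delta/2$.

By Hoeffding's inequality, all $R$ mean returns are within $\varepsilon/4$ of the true values with probability at least $1-\delta/2$. On both events the returned policy is $\varepsilon$-optimal. The number of episodes is
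$$
RK+R\lceil8H^2\varepsilon^{-2}\log(4R/\delta)\rceil=\tilde O(H^2SN/\varepsilon^2).\qquad∎
$$

## D Technical Lemmas

**Lemma 12.** Let $g$ be any function on points, and let $c>0$.

1. If $g\ge0$ and $\mathcal Dg\ge-e$ with $e\ge0$, then $\|g\|_k\le2\mathbb E_k[\sum_{\rm moves}e(x)+g(x_{\rm end})]$.
2. $\|[g]_c\|_k\le4\|g\|_k$.
3. If $|g|\le c$, then $\mathbb E_k\sum_{\rm moves}\operatorname{Var}(g(x')\mid x)\le2c\|g\|_k$.
4. If $g\ge0$, the walk reaches $\{g\ge c\}$ with probability at most $\|g\|_k/c$.

*Proof.* The walk ends at a bounded stopping time, so
$$
\mathbb E_k\sum_{\rm moves}\mathcal Dg=\mathbb E_kg(x_{\rm end})-g(s_1,H).
$$

For part 1, sum the inequality $|\mathcal Dg|\le\mathcal Dg+2e$.

For part 2, Jensen's inequality gives $\mathcal D(g-c)_+\ge-|\mathcal Dg|$. Part 1 then gives $\|(g-c)_+\|_k\le2\|g\|_k$, and the same holds for $(g-2c)_+$.

For part 3, sum the inequality
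$$
\operatorname{Var}(g(x')\mid x)=\mathcal D(g^2)+g^2-(g+\mathcal Dg)^2\le\mathcal D(g^2)+2c|\mathcal Dg|,
$$
and use $g^2\le c|g|$ at $x_{\rm end}$.

For part 4, stop at the first visit to $\{g\ge c\}$ or at the end of the walk. The expected value of $g$ at that time equals $\mathbb E_kg(x_{\rm end})$ minus the expected later drift, which is at most $\|g\|_k$. Apply Markov's inequality. ∎

**Lemma 13.** Let $y_1,\dots,y_K\in[0,b]$ be adapted, with conditional means $\bar y_k$. With probability at least $1-2e^{-L}$,
$$
\sum_ky_k\le2\sum_k\bar y_k+bL\qquad\text{and}\qquad\sum_k\bar y_k\le2\sum_ky_k+2bL .
$$

*Proof.* By convexity, the conditional means of $e^{y_k/b}$ and $e^{-y_k/b}$ are at most $e^{2\bar y_k/b}$ and $e^{-\bar y_k/(2b)}$, respectively. Apply Markov's inequality to the two resulting supermartingales. ∎

**Lemma 14.** For a fixed $g$ with $\max g-\min g\le c$ and any $y\ge1$, both inequalities in (5) hold with probability at least $1-4e^{-y}$.

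*Proof.* Write $n=n_\beta$. The case $n=1$ is trivial. By Bernstein's inequality, the first inequality fails with probability at most $2e^{-y}$.

For $n\ge2$, Theorem 10 of Maurer and Pontil (2009) states that
$$
\Bigl|\sqrt{\tfrac n{n-1}}\,\sigma_{\hat p}(g)-\sigma_p(g)\Bigr|\le c\sqrt{\tfrac{2y}{n-1}}
$$
with probability at least $1-2e^{-y}$. Since $\sigma_p(g)\le c/2$, this implies
$$
|\sigma_{\hat p}(g)-\sigma_p(g)|\le c\sqrt{2y/n}+c/(2n)\le2c\sqrt{y/n}.\qquad∎
$$
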